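# Sparse PCA: Resilience Beyond Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse PCA in the spiked covariance model when an adversary perturbs every entry of the data. D'Orsi, Kothari, Novikov and Steurer derived resilient algorithms from certificates for sparse eigenvalues, and gave evidence that resilience costs a polynomial factor in the number of samples. The adversary in their lower bound coordinates its changes across samples.

We show that without such coordination, resilience does not require these certificates and is often free. Let the perturbation of each sample depend arbitrarily on the signal and on the noise of that sample. Consider a spike of strength $\beta$ in dimension $d$, with $k$ nonzero entries of size $O(1/\sqrt k)$. For every constant $c>0$, we recover it in polynomial time from
$$d^{c}\left(\frac k\beta+\frac d{\beta^2}+\frac{d^{3/4}}\beta+\frac dk\right)$$
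samples, under perturbations of the same order as in that work.

For $k\ge\sqrt d$, the first two terms match known lower bounds for unperturbed data. We prove a low-degree lower bound for the third, so our guarantee is tight in that model unless the last term is the largest. For example, if $k=d^{3/4}$ and $\beta=d^{1/4}$, our algorithm uses about $\sqrt d$ samples, as does exhaustive search. The low-degree barrier for certificates, and for coordinating adversaries, is at $d^{3/4}$ samples.

## 1 Introduction

Sparse principal component analysis looks for a direction of large variance that involves few coordinates. It is a standard test case for how running time, sample size and robustness constrain each other.

**Spiked covariance model.** We receive $n$ samples from $N(0,\mathrm{Id}+\beta vv^\top)$ and want to estimate the $k$-sparse unit vector $v\in\mathbb R^d$. In matrix form the data are $\sqrt\beta\,uv^\top+W$, with $u$ and $W$ standard Gaussian. For this discussion let $\beta\gg1$ and ignore logarithms.

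Exhaustive search needs $k/\beta$ samples. For $k\ge\sqrt d$, SVD with thresholding needs $k/\beta+d/\beta^2$ samples. These two terms are matched by an information-theoretic and a low-degree lower bound [dKNS20, Theorems E.1 and 1.7].

**Perturbations and certificates.** D'Orsi, Kothari, Novikov and Steurer [dKNS20] allowed an adversary to move each entry by a small constant times $\sqrt{\beta/k}$, the size of a typical signal entry. Exhaustive search survives this, and SVD does not. They asked what makes an algorithm resilient, and identified a sufficient property: certifying that $\|Wx\|^2\ll\beta n$ for all $k$-sparse unit vectors $x$.

For $k\le\sqrt d$ such certificates match the fragile algorithms. For $k\gg\sqrt d$ they can need polynomially more samples, and a low-degree lower bound in [dKNS20] indicates that every resilient algorithm pays such a price. Sharper certificates were later found in [DHPT25].

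**Sample-wise perturbations.** The adversary in that lower bound uses $u^\top W$, which involves the noise of all samples. The classical concern of robust statistics, which also motivates [dKNS20], is data whose *distribution* is only approximately Gaussian, for instance because of rounding or unmodeled effects. There each sample is perturbed separately. To our knowledge, no better algorithm was known for this case.

> *When samples are perturbed separately, does resilience require certificates, and what does it cost?*

### 1.1 Results

**Problem 1.1 (Sparse PCA with sample-wise perturbations).** We are given $k$, $\beta$ and $Y=\sqrt\beta\,uv^\top+W+E\in\mathbb R^{n\times d}$, where

- $v$ is a $k$-sparse unit vector with $\|v\|_\infty\le K/\sqrt k$;
- $u\sim N(0,\mathrm{Id}_n)$, $W\sim N(0,1)^{n\times d}$, and $\omega$ is a random seed such that $(u,\omega)$ is independent of $W$;
- for each $j$, row $j$ of $E$ is an arbitrary function of $u$, $\omega$ and row $j$ of $W$;
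- $\|E\|_\infty\le\varepsilon\sqrt{\beta/k}\cdot\min\{\sqrt\beta,1\}$.

Find a unit vector $\hat v$ with $\langle\hat v,v\rangle^2\ge0.99$.

The adversary knows $v$ and the algorithm. It only lacks access to the noise of the other samples. In particular, the problem includes i.i.d. samples from any distribution that can be coupled to the spiked Gaussian within the stated entrywise distance.

| Setting | Samples | Reference |
|---|---|---|
| Exhaustive search, any perturbations | $k/\beta$ | see [dKNS20] |
| Polynomial time, no perturbations | $k/\beta+d/\beta^2$ | see [dKNS20] |
| **Polynomial time, sample-wise perturbations** | $k/\beta+d/\beta^2+d^{3/4}/\beta$ | **Theorems 1.2 and 1.4** |
| Polynomial time, any perturbations; certification | at least $\min\{d/\beta,\ k\sqrt d/\beta^2\}$ | [dKNS20, MW21, DHPT25], Proposition 6.3 |

*Table 1: The landscape for $k\ge\sqrt d$ and $1\ll\beta\le k/d^{1/4}$, ignoring arbitrarily small powers of $d$. Computational lower bounds refer to low-degree polynomials.*

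**A resilient algorithm.** Our main result is the following.

**Theorem 1.2 (Resilience beyond certificates).** For all constants $K\ge1$ and $0<c\le1$ there are a constant $\varepsilon>0$ and a randomized algorithm with the following guarantee. If $d$ is large enough and
$$n\ \ge\ d^{c}\left(\frac k\beta+\frac d{\beta^2}+\frac{d^{3/4}}\beta+\frac dk\right),\tag{1.1}$$
then the algorithm solves Problem 1.1 with probability at least $0.99$. Its running time is $(nd)^{O(1)}$, with an absolute constant in the exponent.

If $k\ge\sqrt d$ and $\beta\le d^{1/4}$, the last two terms are at most $d/\beta^2$. So in this whole range, resilience is free up to the factor $d^c$. For $k=d^{a}$ and $\beta=d^{b}$, the theorem beats the certification barrier in Table 1 by a polynomial factor whenever $1/2<a<1$ and $0<b<\min\{1/2,a-1/4\}$.

The last term disappears if the adversary does not see the noise at all.

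**Corollary 1.3.** If $(u,E)$ is independent of $W$, Theorem 1.2 holds with $d/k$ replaced by $1$ in (1.1).

**A matching lower bound.** For very strong spikes a price remains, and the term $d^{3/4}/\beta$ describes it.

**Theorem 1.4 (Lower bound, informal).** Let $\sqrt d\le k\le d^{3/4}$, $\beta\ge1$ and
$$n\le d^{-c}\min\{d^{3/4}/\beta,\ k\sqrt d/\beta^2\}.$$
Then there are instances of Problem 1.1, with i.i.d. samples and $E$ independent of $(u,W)$, that polynomials of degree $d^{c/2}$ cannot distinguish from data with no sparse spike.

When $d^{3/4}/\beta$ is the largest term of (1.1), it is also the minimum in Theorem 1.4. Hence for $k\ge\sqrt d$, the exponent in Theorem 1.2 is matched by a lower bound unless $d/k$ is the largest term.

We leave open that remaining regime, and spikes that violate the bound on $\|v\|_\infty$. Low-degree bounds are evidence of hardness rather than proofs of it (see [JV26] for a problem where they mispredict).

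**Related work.** We take the idea of building a high tensor power one factor at a time, projecting after each step, from the clustering algorithm of Liu and Li [LL22] (see also [DK24]). That algorithm concerns mixtures with few components and independent noise, and its sample complexity is a large polynomial. In our problem the columns may have $d$ different means, which may depend on the noise, and we need the exact exponent.

Carpentier and Verzelen [CV26] found the low-degree threshold $\Delta^2\approx m/N^{1/4}$ for clustering $N$ points from $m$ Gaussians at separation $\Delta$. They attained it for random orthogonal means. With $N=d$, $m=d/k$ and $\Delta^2=\beta n/k$, this is the same rate as our third term.

Adaptive and distributional adversaries are polynomially equivalent in general [BV25], and can be separated statistically [CHL+23]. The separation in Table 1 is purely computational, since exhaustive search handles both equally well. A resilient algorithm that avoids certification is also known for semirandom planted clique [BBKS24].

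### Outline and notation

Section 2 explains the ideas and Section 3 lists standard facts. Section 4 proves three general lemmas. Section 5 contains the algorithm and its analysis, and Section 6 the lower bounds.

For a matrix $M$, we write $\|M\|$ for the spectral norm, $\|M\|_\infty$ for the largest absolute entry, and $\|M\|_{1\to2}$ for the largest column norm. The matrix $M[I]$ is $M$ with the columns outside $I$ set to zero, and $x[I]$ is defined likewise for vectors. We put $\|M\|_{(q)}=\max_{|J|\le q}\|M[J]\|$. The space $\mathbb R^J$ consists of the vectors supported on $J$. The $i$-th column of $M\odot C$ is the tensor product of the $i$-th columns of $M$ and $C$.

The symbol $\lesssim$ hides constants and $\tilde O$ hides powers of $\log d$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$. We ignore numerical precision.

## 2 Techniques

### 2.1 Screening by tensor powers

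View the columns of $Y$ as $d$ points, and put $\lambda^2\approx\beta n/k$ and $m=d/k$. Before the noise is added, about a $1/m$ fraction of the points lie near the line spanned by $u$ and have length about $\lambda$. The points outside the support have length at most $\varepsilon\lambda$. If $\varepsilon^{2T}\le1/m$, the first group dominates the $T$-th tensor powers.

These powers are too large to write down and too noisy to use. But by a Frobenius norm bound, the matrix of $t$-th powers has only about $m$ singular values comparable to the signal. So we can add one factor at a time and project to about $m$ dimensions after each step.

The columns that become long form a set $H$ of size much smaller than $\beta n$ that contains most of the support. On $H$ the noise has small spectral norm, so the basic SDP finishes the job. Nothing is certified about sparse vectors outside $H$.

### 2.2 Learning the projections

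We build two copies $A,A'$ of the power from disjoint random batches of samples, and take the top singular vectors of $AA'^\top$. The signal parts of the two copies have almost the same Gram matrix, so they cannot cancel.

In the first step, a signal of size $\beta n$ competes with noise of size $\sqrt{nd}$. In the second step, a signal of size $k\lambda^4$ competes with noise of size $m\sqrt d$. This gives the condition $\beta n\gg d^{3/4}$. Each later step loses only a constant factor.

A perturbation of large spectral norm would amplify the noise, so we first damp the large singular directions. If this also damps $u$, then $u$ is largely contained in a small known subspace, and screening is easy.

### 2.3 Perturbations that depend on the noise

The adversary can steer the projections toward the noise. However, a sample influences the first projection through only $\tilde O(n)$ bits. Using Gaussian isoperimetry, we replace the noise by a Gaussian matrix that is independent of this projection and lies at spectral distance $\tilde O(\sqrt n)$.

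After that, every term in our expansions contains either the Gaussian part or the remaining part of a batch, never both. Their dependence therefore does not matter.

### 2.4 The lower bound

The adversary can afford almost $d/k$ dense spikes that are as strong as the sparse one. They make the second moment isotropic on a subspace containing $u$. Finding $u$ inside that subspace is a hidden-direction problem with three matching moments, of the kind studied in [DKS17, MW21].

## 3 Preliminaries

**Fact 3.1 (Linear algebra, see [HJ91]).**

1. $\|M\odot C\|=\|C\odot M\|\le\|M\|\,\|C\|_{1\to2}$, and likewise with $\|\cdot\|_{(q)}$ in place of $\|\cdot\|$. Also $(VM)\odot(V'C)=(V\otimes V')(M\odot C)$.
2. Singular values satisfy $\sigma_{2i-1}(MN)\le\sigma_i(M)\sigma_i(N)$.
3. If $M^\top M\preceq a^2N^\top N+b^2\,\mathrm{Id}$, then $M=VN+R$ with $\|V\|\le a$ and $\|R\|\le b$.
4. For $b>0$, the function $x\mapsto x/(1+x/b)$ is operator monotone on $[0,\infty)$.

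**Fact 3.2 (Gaussian measure, see [Led01]).**

1. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\ell t$ with probability at most $e^{-t^2/2}$.
2. An $a\times b$ Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$ with probability $1-e^{-t^2/2}$. Hence w.h.p. $\|W\|_{(q)}^2\lesssim n+q\log d$ for all $q\ge1$.
3. If a set has Gaussian measure at least $e^{-a^2/2}$, its closed $(a+b)$-neighborhood has measure at least $1-e^{-b^2/2}$.

**Fact 3.3 (Matrix concentration [Tro12]).** For matrices of dimensions $d^{O(1)}$, each of the following holds with probability $1-d^{-10}$.

1. For fixed $M_i$ and independent standard Gaussians $g_i$,
$$\Big\|\sum g_iM_i\Big\|^2\lesssim\Big(\Big\|\sum M_iM_i^\top\Big\|+\Big\|\sum M_i^\top M_i\Big\|\Big)\log d.$$
2. For independent $M_i\succeq0$ with $\|M_i\|\le\rho$ and $\|\sum\mathbb EM_i\|\le\nu$,
$$\Big\|\sum(M_i-\mathbb EM_i)\Big\|\lesssim\sqrt{\nu\rho\log d}+\rho\log d.$$

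**Fact 3.4 (Strassen [Str65]).** Let $\nu,\nu'$ be probability measures on $\mathbb R^d$. Suppose $\nu(A)\le\nu'(A^t)+\eta$ for every closed set $A$, where $A^t$ is its closed $t$-neighborhood. Then there is a coupling $(x,x')$ of $\nu$ and $\nu'$ with $\Pr(\|x-x'\|>t)\le\eta$.

**Low-degree method.** Following [Hop18, dKNS20], define
$$\chi^2_{\le D}(\mathcal P\,\|\,\mathcal Q)=\sup_f\frac{(\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal Q}f)^2}{\mathrm{Var}_{\mathcal Q}f},$$
where $f$ ranges over nonconstant polynomials of degree at most $D$. If this is $o(1)$, we say that degree-$D$ polynomials cannot distinguish $\mathcal P$ from $\mathcal Q$. For standard Gaussian $\mathcal Q$ it equals $\sum_{0<|\alpha|\le D}(\mathbb E_{\mathcal P}\mathrm{He}_\alpha)^2/\alpha!$, where $\mathrm{He}_\alpha$ are the monic Hermite polynomials.

## 4 Compression, Gaussian Products and Decoupling

The first lemma says when the product of two noisy copies reveals a subspace that preserves the signal.

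**Lemma 4.1 (Compression).** Let $\Phi,N,\Phi',N'$ have $d$ columns, and let $\Pi,\Pi'$ be orthogonal projections of $\mathbb R^d$. Suppose that, for some $\gamma>0$ and some matrix $Z$:

1. $\|\Phi\|_F^2,\|\Phi'\|_F^2\le r\gamma^2/2$;
2. $\Phi=V\Phi'+R$ with $\|V\|\le3$ and $\|R\|\le\gamma$;
3. $\|N\Pi'\|,\|N'\Pi\|\le\gamma/2$;
4. each of $N(\mathrm{Id}-\Pi')\Phi'^\top$, $\ \Phi(\mathrm{Id}-\Pi)N'^\top$, $\ NN'^\top$ and $Z-(\Phi+N)(\Phi'+N')^\top$ has norm at most $\gamma^2/6$.

If the rows of $U$ are the top $r$ left singular vectors of $Z$, then $\|(\mathrm{Id}-U^\top U)\Phi\|\le9\gamma$.

*Proof.* Put $\Psi=\Phi+N\Pi'$ and $\Psi'=\Phi'+N'\Pi$. Then $Z-\Psi\Psi'^\top$ is the sum of the four matrices in condition 4, minus $N\Pi'\Pi N'^\top$. So its norm is at most $\gamma^2$.

For $i=\lfloor r/2\rfloor+1$, conditions 1 and 3 give $\sigma_i(\Psi),\sigma_i(\Psi')\le2\gamma$. By Fact 3.1(2), $\sigma_{r+1}(Z)\le5\gamma^2$.

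Let $z$ be a unit vector with $Uz=0$, and let $x=\Psi^\top z$. Then $\|\Psi'x\|\le6\gamma^2$. Since $\|\Psi-V\Psi'\|\le5\gamma$,
$$\|x\|^2=z^\top\Psi x\le3\|\Psi'x\|+5\gamma\|x\|\le18\gamma^2+5\gamma\|x\|.$$
Hence $\|x\|\le8\gamma$ and $\|\Phi^\top z\|\le9\gamma$. ∎

The next lemma controls products with one Gaussian factor. Its uniformity over $J$ will let us delete columns adaptively.

**Lemma 4.2 (Gaussian products).** Let $r,p\le d$ and $G\sim N(0,1)^{r\times d}$. Fix matrices $C,Z$ with $d$ columns and a subspace $\mathcal V\subseteq\mathbb R^d$ of dimension at most $p$. With probability $1-O(d^{-10})$:

(a) for all $|J|\le p$ and all $x\in\mathcal V+\mathbb R^J$,
$$\|(G\odot C)x\|\le\tilde O\big(\sqrt r\,\|C\|_{1\to2}+\|C\|_{(p)}\big)\|x\|;$$

(b) $\|(G\odot C)Z^\top\|\le\tilde O\big(\sqrt r\,\|C\|_{1\to2}\|Z\|+\|C\|\,\|Z\|_{1\to2}\big)$.

*Proof.* (a) Let $b=\sqrt r\|C\|_{1\to2}+\sqrt{\log d}\,\|C\|_{(p)}$. For fixed $x$, the quantity $\|(G\odot C)x\|=\|G\,\mathrm{diag}(x)C^\top\|_F$ has mean at most $\sqrt r\|C\|_{1\to2}\|x\|$. As a function of $G$, it is $\|C\,\mathrm{diag}(x)\|$-Lipschitz.

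There are at most $(2d)^q$ vectors in $\{0,\pm1\}^d$ with $q\le p$ nonzero entries. For each, the Lipschitz constant is at most $\|C\|_{(p)}$. By a union bound they all satisfy $\|(G\odot C)x\|\lesssim b\sqrt q$.

A $p$-sparse unit vector equals $\int_0^1\mathrm{sign}(x)\mathbf 1[|x|>t]\,dt$, and the integrand has at most $\min\{p,t^{-2}\}$ nonzero entries. So all such vectors satisfy $\|(G\odot C)x\|\lesssim b\log d$.

Now take a $\frac12$-net of the unit sphere of each space $\mathcal V+\mathbb R^J$ with $|J|=p$. These nets have at most $(25d)^p$ points in total. Split a net point as $x'+x''$, where $x'$ holds its $p$ largest coordinates. We have already bounded the contribution of $x'$.

The numbers $p\,(x''_i)^2$ lie in $[0,1]$ and sum to at most $p$. They therefore form a convex combination of indicators of sets of size at most $p$. This gives $\|C\,\mathrm{diag}(x'')\|\le\|C\|_{(p)}/\sqrt p$. A union bound over the nets yields $\|(G\odot C)x''\|\lesssim b$. Passing from each net to its sphere costs a factor $2$.

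(b) The norm depends only on the Gram matrices of $C$ and $Z$, so we may assume that both have $d$ rows. Let $c_i,z_i$ be their columns. Apply Fact 3.3(1) to $\sum_{a,i}G_{ai}(e_a\otimes c_i)z_i^\top$. The two variance terms are at most $\|C\|^2\|Z\|_{1\to2}^2$ and $r\|C\|_{1\to2}^2\|Z\|^2$. ∎

The last lemma is a tail version of Talagrand's transportation inequality [Tal96].

**Lemma 4.3 (Decoupling).** Let $w\sim N(0,\mathrm{Id}_d)$, and let $q(w)$ take at most $e^h$ values. On an extension of the probability space there is $\tilde w\sim N(0,\mathrm{Id}_d)$, independent of $q(w)$, with $\Pr(\|w-\tilde w\|>4\sqrt h)\le2e^{-h}$.

*Proof.* The values of $q$ with probability below $e^{-2h}$ have total probability at most $e^{-h}$. For them, draw $\tilde w$ independently.

For any other value, the conditional law $\nu$ of $w$ is at most $e^{2h}$ times the Gaussian measure $\nu'$. If $\nu(A)>e^{-h}$, then $\nu'(A)\ge e^{-3h}$. Since $\sqrt6+\sqrt2<4$, Fact 3.2(3) gives $\nu'(A^{4\sqrt h})\ge1-e^{-h}$. Thus $\nu(A)\le\nu'(A^{4\sqrt h})+e^{-h}$ for every closed $A$, and we use the coupling from Fact 3.4.

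Given any value of $q$, the law of $\tilde w$ is $\nu'$. So $\tilde w$ is independent of $q$. ∎

## 5 The Resilient Algorithm

We derive Theorem 1.2 and Corollary 1.3 from the following statement. We make no attempt to optimize constants.

**Theorem 5.1.** Let $\varepsilon=(10^6K)^{-200/c}$ and $Y=\sqrt\beta\,uv^\top+W+E$, with $v$ and $W$ as in Problem 1.1. Suppose that

- $u$ is a fixed vector with $0.99n\le\|u\|^2\le1.01n$ and $\|u\|_\infty\le\log d$;
- row $j$ of $E$ is a function of row $j$ of $W$, for each $j$;
- $\|E\|_{1\to2}\le\varepsilon\sqrt{\beta n/k}$ and $\|E\|_\infty\le\sqrt{\beta/k}\,\log d$.

If (1.1) holds and $\beta n=O(d)$, then w.h.p. Algorithm 5.2 returns $\hat v$ with $\langle\hat v,v\rangle^2\ge0.99$.

**Parameters.** Put
$$T=1+\Big\lceil\frac{\log d}{\log(1/\varepsilon)}\Big\rceil,\quad\theta=\frac{\beta n}{2T+1},\quad\lambda=\sqrt{\frac\theta k},\quad m=\frac dk,\quad L=d^{c/30},\quad\zeta=0.01.$$
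Since $L$ is a power of $d$, we have $\tilde O(1/L)=o(1)$. For large $d$ the hypotheses give $\theta\le d$, hence $\lambda^2\le m$, and
$$\lambda^2\ge L^{20},\qquad\theta^2\ge L^{20}nd,\qquad\theta\ge L^{20}d^{3/4},\qquad n\ge L^{20}m.\tag{5.1}$$
Using $\theta\le d$ and $\theta\lambda^2=\theta^2/k$, we also get
$$\theta\ge L^{20}n,\qquad\theta\lambda^2\ge L^{20}m\max\{n,\sqrt d\}.\tag{5.2}$$
Let $\Lambda=3K\lambda$, $\mu=100\Lambda$, $p=\lceil\theta/L^3\rceil$ and $\alpha=\sqrt\theta/L$. For $1\le t\le T$, let
$$r_t=\lceil L^3(1+m\varepsilon^{2t-2})\rceil,\quad\tau_t=L^2\sqrt{r_t}\,\mu^{t-1},\quad\gamma_t=L\sqrt p\,\mu^{t-1},\quad a_t=L^2\sqrt d\,\mu^{t-1}.$$
These are the rank, the marking threshold, the error scale and the norm bound in round $t$. Write $r=r_1$, so that $r\le2L^3m\le n$.

> **Algorithm 5.2 (Screening by compressed tensor powers).**
>
> **Given:** $Y$, $k$, $\beta$. **Estimate:** the sparse vector $v$.
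>
> **Operation:**
>
> 1. *Batches.* Assign each row independently to a uniformly random batch $s\in\{0,\dots,2T\}$. Let $Y^s$ consist of the rows in batch $s$.
> 2. *Factors.* For $s=1,\dots,2T$:
>    - Form $Z^s$ by replacing each entry of $Y^s(Y^0)^\top$ with the nearest integer in $[-d^2,d^2]$. Let the rows of $U^s$ be its top $r$ left singular vectors.
>    - Put $\bar X^s=U^sY^s$, $\ Q^s=\big(\mathrm{Id}+\bar X^s(\bar X^s)^\top/(L^2d)\big)^{-1/2}$ and $X^s=Q^s\bar X^s$.
>    - Let $P^s$ project onto the left singular vectors of $\bar X^s$ with singular value at least $L\sqrt d$. Mark every $i$ with $\|P^s\bar X^se_i\|\ge\zeta\lambda/4$.
> 3. *Chains.* Write $X_t=X^t$ and $X_t'=X^{T+t}$. Let $A_0=A_0'$ be the all-ones row vector. In round $t=1,\dots,T$:
>    - Form $\tilde A_t=A_{t-1}\odot X_t$ and $\tilde A_t'=A_{t-1}'\odot X_t'$.
>    - Let the rows of $U_t$ and $U_t'$ be the top $r_t$ left and right singular vectors of $\tilde A_t\tilde A_t'^\top$.
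>    - Mark every column whose norm exceeds $\tau_t$ in $U_t\tilde A_t$ or in $U_t'\tilde A_t'$. Set these columns to zero in both matrices to obtain $A_t$ and $A_t'$.
> 4. *Basic SDP [dGJL04].* Let $H$ be the set of all marked columns. Maximize $\langle Y[H]^\top Y[H],X\rangle$ subject to $X\succeq0$, $\mathrm{Tr}\,X\le1$ and $\sum_{i,j}|X_{ij}|\le k$. Return a top eigenvector of the maximizer.

All matrices in the algorithm have dimensions at most $d^2$, so it runs in polynomial time.

For the analysis, let $S$ be the support of $v$, let $S^*=\{i:|v_i|\ge\zeta/\sqrt k\}$, and let $M=\sqrt\beta\,uv^\top+E$. We write $M^s,W^s,E^s,u^s$ for the restrictions to batch $s$. Put $\bar u^s=u^s\sqrt{(2T+1)/n}$, so that $M^s=\sqrt\theta\,\bar u^sv^\top+E^s$.

### 5.1 The batches and the factors

**Lemma 5.3.** W.h.p. the following holds for all $s,s'$. Batch $s$ has at least $r$ rows, $0.9\le\|\bar u^s\|\le1.1$, $\ \|E^s\|_{1\to2}\le2\varepsilon\lambda$, $\ \|M^s\|_F^2\le8\theta m$, and
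$$(M^s)^\top M^s\preceq(1+1/L)(M^{s'})^\top M^{s'}+\alpha^2\,\mathrm{Id}.$$

*Proof.* Fix $M$ and use only the randomness of the batches. The batch size, $\|u^s\|^2$ and $\|E^se_i\|^2$ are sums of independent terms. Each term is an $\tilde O(1/n)$ fraction of $n/(2T+1)$ in the first two cases, and of $\varepsilon^2\lambda^2$ in the third. Bernstein's inequality gives the first three claims, and the Frobenius bound follows from them.

Let $b=\theta/L^{10}$ and $\Gamma=M^\top M/(2T+1)+b\,\mathrm{Id}$. The rows of $M$ have squared norm at most $4\beta m\log^2d$. By $n\ge L^{20}m$, the rows of $M\Gamma^{-1/2}$ have squared norm at most $L^{-9}$. Fact 3.3(2) gives
$$(1-L^{-4})\Gamma\preceq(M^s)^\top M^s+b\,\mathrm{Id}\preceq(1+L^{-4})\Gamma$$
for all $s$. This implies the last claim. ∎

From now on, statements about independence are conditional on the assignment to batches and on batch $0$.

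**Lemma 5.4.** On an extension of the probability space, $X^s=F^s+Q^s(G^s+D^s)$. Here $G^s\sim N(0,1)^{r\times d}$, and the tuples $(F^s,Q^s,G^s,D^s)$ are independent for $s=1,\dots,2T$. W.h.p., for all $s,s'\ge1$:

- **(F1)** $\|F^se_i-\lambda\sqrt k\,v_ih^s\|\le3\varepsilon\lambda$ for all $i$, where $h^s=Q^sU^s\bar u^s$. So the columns of $F^s$ have norm at most $\Lambda$, and at most $\varepsilon\Lambda$ outside $S$.
- **(F2)** $\|F^s\|\le2L\sqrt d$.
- **(F3)** $\|D^s\|^2\le Ln$, and $D^s$ has at most $p/L$ nonzero columns.
- **(F4)** $F^s=VF^{s'}+R$ with $\|V\|\le1+1/T$ and $\|R\|\le\tilde O(\alpha)$.
- **(F5)** $\|U^s\bar u^s\|\ge0.8$.

*Proof.* **The projection preserves the signal.** Apply Lemma 4.1 with
$$(\Phi,N,\Phi',N',Z,\gamma)=(M^s,W^s,M^0,W^0,Z^s,\alpha).$$
Let $\Pi$ and $\Pi'$ project onto the row spaces of $M^s$ and $M^0$. Conditions 1 and 2 follow from Lemma 5.3 and Fact 3.1(3).

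The two batches are independent, and the row spaces have dimension at most $n$. So w.h.p. $\|W^s\Pi'\|,\|W^0\Pi\|\le3\sqrt n$ and $\|W^s(W^0)^\top\|\le9\sqrt{nd}$. The entries of $Y^s(Y^0)^\top$ are w.h.p. at most $d^2$ in absolute value, so rounding changes this matrix by at most $n$ in norm. The first two matrices in condition 4 vanish. Conditions 3 and 4 now follow from (5.1) and (5.2). Hence
$$\|(\mathrm{Id}-(U^s)^\top U^s)M^s\|\le9\alpha.\tag{5.3}$$
Apply (5.3) to $v$ and use $\|E^sv\|\le2\varepsilon\sqrt\theta$. The component of $\bar u^s$ orthogonal to the rows of $U^s$ then has norm at most $9/L+2\varepsilon$. This gives (F5).

**Decoupling.** Row $j$ of $Z^s$ is a function of row $j$ of $W^s$, and takes at most $e^{3n\log d}$ values. Apply Lemma 4.3 to each row independently. We obtain a Gaussian matrix $\tilde W^s$ that is independent of $Z^s$, and hence of $U^s$. So $G^s=U^s\tilde W^s$ is standard Gaussian.

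The rows of $\Delta=W^s-\tilde W^s$ are independent and have second moment matrix at most $4\,\mathrm{Id}$. W.h.p. they all have squared norm at most $48n\log d$. Applying Fact 3.3(2), with longer rows replaced by zero, gives $\|\Delta\|^2\le\tilde O(n)\le Ln$.

Let $J$ be the set of columns of $U^s\Delta$ with norm above $\varepsilon\lambda$. Since $\|U^s\Delta\|_F^2\le rLn$, (5.2) gives $|J|\le p/L$. Define
$$D^s=U^s\Delta[J],\qquad\bar F^s=U^sM^s+U^s\Delta[J^c],\qquad F^s=Q^s\bar F^s.$$
Then $\bar X^s=\bar F^s+G^s+D^s$, and (F1) and (F3) hold. Each tuple depends only on its own batch and its own auxiliary randomness, so the tuples are independent.

**Damping.** Let $g(x)=x/(1+x/(L^2d))$ and $\Gamma_s=(\bar F^s)^\top\bar F^s$. W.h.p. $\|\bar X^s-\bar F^s\|\le4\sqrt d$. So $(Q^s)^{-2}$ is within a factor $1\pm O(1/L)$ of $\mathrm{Id}+\bar F^s(\bar F^s)^\top/(L^2d)$ in the semidefinite order. Consequently $(F^s)^\top F^s$ is within a factor $1\pm O(1/L)$ of $g(\Gamma_s)$. This gives (F2).

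By (5.3) and $\|\Delta\|\le\alpha$, the numbers $\|\bar F^sx\|$ and $\|M^sx\|$ differ by at most $10\alpha\|x\|$. With Lemma 5.3 we get
$$\|\bar F^sx\|\le(1+1/L)\|\bar F^{s'}x\|+22\alpha\|x\|.$$
Squaring gives $\Gamma_s\preceq(1+1/T)\Gamma_{s'}+O(T\alpha^2)\mathrm{Id}$. The function $g$ is operator monotone, and $g(ax+b)\le a\,g(x)+b$ for $a\ge1$ and $b\ge0$. Therefore
$$(F^s)^\top F^s\preceq(1+1/T)^2(F^{s'})^\top F^{s'}+O(T\alpha^2)\mathrm{Id}.$$
Fact 3.1(3) gives (F4). ∎

If damping removes the signal direction, step 2 has already found the support.

**Lemma 5.5.** W.h.p. each batch marks at most $n+k$ columns in step 2. If $\|h^s\|<1/4$, then batch $s$ marks all but $o(k)$ columns of $S^*$.

*Proof.* We drop the superscript $s$. Since $\|W\|\le3\sqrt d$,
$$\mathrm{rank}\,P\le4\|M\|_F^2/(L^2d)\le32\lambda^2/L^2.$$
A marked column outside $S$ has $\|PUWe_i\|\ge\zeta\lambda/8$. If there are $q$ such columns, then
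$$q\lambda^2\lesssim\mathrm{rank}\,P\cdot\|W\|_{(q)}^2\lesssim(\lambda^2/L^2)(n+q\log d).$$
So $q\le n$.

Suppose $\|h\|<1/4$. Since $Q^2\succeq(\mathrm{Id}-P)/2$, (F5) gives $\|PU\bar u\|^2\ge0.64-1/8>1/2$. Let $z$ be the unit vector along $PU\bar u$. Every $i\in S^*$ has $|\langle z,UMe_i\rangle|\ge\zeta\lambda/2$. If $i$ is not marked, then $|\langle z,UWe_i\rangle|\ge\zeta\lambda/4$. The number of such $i$ is $O(\|W\|_{(k)}^2/\lambda^2)=o(k)$. ∎

### 5.2 The two chains

Write $X_t=F_t+Q_t(G_t+D_t)$ as in Lemma 5.4. Let $I_t$ be the set of columns not marked in rounds $1,\dots,t$ of step 3. Starting from $\mathcal U_0=1$, $\Phi_0=A_0$ and $N_0=0$, define
$$\mathbf F_t=F_1\odot\dots\odot F_t,\quad\mathcal U_t=U_t(\mathcal U_{t-1}\otimes\mathrm{Id}),\quad\Phi_t=\mathcal U_t\mathbf F_t[I_t],\quad N_t=A_t-\Phi_t.$$
The matrix $\mathcal U_t$ has orthonormal rows. Primes denote the same objects for the second chain.

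**Lemma 5.6.** W.h.p., for all $1\le t\le T$ and for both chains:

(i) round $t$ marks at most $p/L$ columns outside $S$;

(ii) $\|N_t\|_{(p)}\le\gamma_t$;

(iii) $\|A_t\|\le a_t$;

(iv) $\|\mathbf F_t[I_t]-\mathcal U_t^\top\Phi_t\|\le10\gamma_t$.

*Proof.* We use induction on $t$, and argue for the first chain since the two are symmetric. We apply Lemma 4.2 only $O(T^3)$ times, each time to matrices that are independent of the Gaussian factor. So w.h.p. all these applications succeed. W.h.p. every column of every $G^s$ also has norm at most $2\sqrt r$.

**Expanding the noise.** Let $I=I_{t-1}$, $\tilde\Phi=\Phi_{t-1}\odot F_t$ and $\tilde N=\tilde A_t-\tilde\Phi$. Then
$$\tilde N=N_{t-1}\odot F_t+A_{t-1}\odot Q_t(G_t+D_t),\qquad N_t=U_t\tilde N[I_t].$$
Unrolling this recursion gives
$$\tilde N=\sum_{s=1}^tO_s\big((G_s+D_s)\odot C_s\big)[I],\qquad C_s=A_{s-1}\odot F_{s+1}\odot\dots\odot F_t.\tag{5.4}$$
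Each $O_s$ is composed of $Q_s$, later projections and a reordering of tensor factors. It depends on the noise, but we use only $\|O_s\|\le1$.

The matrices $A_{s-1}$ and $A'_{s-1}$ depend only on factors with index below $s$. So $G_s$ is independent of $C_s$ and all the factors of the second chain, jointly.

Put $\kappa=L^2\sqrt r\,\mu^{t-2}$. We claim that
$$\|C_s\|_{1\to2}\le\kappa,\qquad\|C_s\|_{(p)}\le2\gamma_t/L,\qquad\|C_s\|\le a_{t-1}\ \text{ if }t\ge2.\tag{5.5}$$
For $s\ge2$, this follows from Fact 3.1(1), (F1) and the bounds
$$\|A_{s-1}\|_{1\to2}\le\tau_{s-1},\qquad\|A_{s-1}\|_{(p)}\le\sqrt p\,\Lambda^{s-1}+\gamma_{s-1},\qquad\|A_{s-1}\|\le a_{s-1}.$$
For $s=1$, the columns of $C_1$ have norm at most $\mu^{t-1}\le\kappa$, and (F2) applied to $F_2$ gives the third bound.

We have $r\le2L^3m$, $\ r/p\le2L^6m/\theta$ and $\gamma_t^2\ge\theta\lambda^2\mu^{2t-4}/L$. So (5.1) and (5.2) give
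$$\sqrt{Ln}\,\kappa\le\frac{\gamma_t}L,\qquad\sqrt r\,\kappa\,a_{t-1}\le\frac{\gamma_t^2}L,\qquad\sqrt{\frac rp}\,(a_{t-1}+\gamma_t)\le\frac{\gamma_t}L,\tag{5.6}$$
the last two for $t\ge2$. Indeed, the first needs $\theta\lambda^2\ge2L^{11}mn$. The other two need only $\theta\lambda^2\ge8L^{13}m\sqrt d$ and $\theta\ge\max\{\sqrt d,8L^8m\}$. In particular, $\|D_s\odot C_s\|\le\gamma_t/L$ and $\sqrt r\kappa\le\gamma_t/L$.

Let $J$ consist of $I^c$ and the nonzero columns of all the matrices $D^s$. By induction and (F3), $|J|\le k+3Tp/L\le p$.

**Proof of (ii).** Let $\mathcal V'$ be the span of the top $p$ right singular vectors of $\mathbf F_t'$. Let $\Pi'$ project onto $\{x[I]:x\in\mathcal V'\}$, which is a subspace of $\mathcal V'+\mathbb R^J$. Define $\Pi$ from $\mathbf F_t$ in the same way.

Write $\mathcal G_s=G_s\odot C_s$. Lemma 4.2(a) with $\mathcal V=\mathcal V'$, together with (5.4)–(5.6), gives
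$$\|\mathcal G_s\|_{(p)},\ \ \|\tilde N\|_{(p)},\ \ \|\tilde N\Pi'\|\ \le\ \tilde O(\gamma_t/L).\tag{5.7}$$
This proves (ii).

**Proof of (i).** Outside $S$, the columns of $\tilde\Phi$ have norm at most $(\varepsilon\Lambda)^t\le\tau_t/2$, because $\lambda^2\le m$. If the first chain marks such a column, that column has norm at least $\tau_t/2$ in $U_t\tilde N$. This matrix has $r_t$ rows. So any $q\le p$ such columns satisfy $q\tau_t^2/4\le r_t\gamma_t^2$, that is, $q\le4p/L^2$. The two chains together therefore mark at most $8p/L^2$ columns outside $S$.

For $t=1$, claim (iii) holds because $\|X_1\|\le L\sqrt d$, and (iv) holds because $U_1$ is orthogonal. Assume from now on that $t\ge2$.

**Proof of (iii).** Lemma 4.2(b) with $Z=\mathrm{Id}$ gives
$$\|\mathcal G_s\|\le\tilde O(\sqrt r\kappa+a_{t-1}),\qquad\|\tilde N\|\le\tilde O(\gamma_t/L+a_{t-1}).\tag{5.8}$$
By (F1) and (F2), $\|\tilde\Phi\|\le2L\sqrt d\,\Lambda^{t-1}$. Both $\|\tilde\Phi\|$ and $\|\tilde N\|$ are $o(a_t)$, which proves (iii).

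**Proof of (iv).** We verify the hypotheses of Lemma 4.1 for $\tilde\Phi,\tilde N,\tilde\Phi',\tilde N'$ and $Z=\tilde A_t\tilde A_t'^\top$, with rank $r_t$ and $\gamma=\gamma_t$.

*Condition 1.* By (F1),
$$\|\tilde\Phi\|_F^2\le\|\mathbf F_t\|_F^2\le\Lambda^{2t}(k+d\varepsilon^{2t})\le r_t\gamma_t^2/2.$$

*Condition 2.* Apply (F4) to one factor at a time. This gives $\mathbf F_t=V\mathbf F_t'+R$ with $\|V\|\le(1+1/T)^T\le3$ and $\|R\|\le\tilde O(\alpha)\Lambda^{t-1}\le\gamma_t/2$. By (iv) for round $t-1$ and Fact 3.1(1),
$$\|\mathbf F_t[I]-(\mathcal U_{t-1}\otimes\mathrm{Id})^\top\tilde\Phi\|\le10\gamma_{t-1}\Lambda=\gamma_t/10,\tag{5.9}$$
and the same holds for the second chain. Since $\tilde\Phi=(\mathcal U_{t-1}\otimes\mathrm{Id})\mathbf F_t[I]$, we get
$$\|\tilde\Phi-(\mathcal U_{t-1}\otimes\mathrm{Id})V(\mathcal U_{t-1}'\otimes\mathrm{Id})^\top\tilde\Phi'\|\le\gamma_t/2+3\gamma_t/10\le\gamma_t.$$

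*Condition 3* follows from (5.7).

*Condition 4.* For a unit vector $z$, we have $\tilde\Phi'^\top z=x[I]$ for some $x$ within distance $\sigma_{p+1}(\mathbf F_t')\le\gamma_t\sqrt{r/p}$ of $\mathcal V'$. So by (5.8) and (5.6),
$$\|\tilde N(\mathrm{Id}-\Pi')\tilde\Phi'^\top\|\le\|\tilde N\|\,\gamma_t\sqrt{r/p}\le\tilde O(\gamma_t^2/L).$$
The second matrix in condition 4 is bounded in the same way, and the fourth is zero.

It remains to bound $\tilde N\tilde N'^\top$. Outside $J$, the columns of $\tilde N$ are those of $\sum_sO_s\mathcal G_s$. Therefore
$$\tilde N\tilde N'^\top=\tilde N[J]\tilde N'[J]^\top+\sum_{s,s'}O_s\big(\mathcal G_s\mathcal G_{s'}'^\top-\mathcal G_s[J]\mathcal G_{s'}'[J]^\top\big)O_{s'}'^\top.$$
By (5.7), the terms restricted to $J$ contribute $\tilde O(\gamma_t^2/L^2)$. If $s\ge s'$, then $G_s$ is independent of the pair $(C_s,\mathcal G_{s'}')$. Lemma 4.2(b), (5.8) and $\|\mathcal G_{s'}'\|_{1\to2}\le2\sqrt r\kappa$ then give
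$$\|\mathcal G_s\mathcal G_{s'}'^\top\|\le\tilde O\big(\sqrt r\kappa\,(\sqrt r\kappa+a_{t-1})\big)\le\tilde O(\gamma_t^2/L).$$
If $s<s'$, use the randomness of $G_{s'}'$ instead. So $\|\tilde N\tilde N'^\top\|=o(\gamma_t^2)$.

Lemma 4.1 now gives $\|(\mathrm{Id}-U_t^\top U_t)\tilde\Phi\|\le9\gamma_t$. Combining this with (5.9) and restricting to $I_t$ proves (iv). ∎

### 5.3 Recovering the sparse vector

*Proof of Theorem 5.1.* By Lemmas 5.5 and 5.6, $|H|\le2T(n+k)+k+Tp/L\le p$.

We first show that $H$ contains all but $o(k)$ columns of $S^*$. By Lemma 5.5, we may assume $\|h^s\|\ge1/4$ for all $s$. Let $z=\bigotimes_{s=1}^Th^s/\|h^s\|$. By (F1) and the choice of $\varepsilon$, every $i\in S^*$ satisfies
$$|\langle z,\mathbf F_Te_i\rangle|\ge(\zeta\lambda/8)^T\ge\mu^T(10^6K)^{-T}\ge\mu^TL^{-1/4}.$$
Let $S'=S^*\cap I_T$. By Lemma 5.6(ii) and (iv),
$$\sqrt{|S'|}\,\mu^TL^{-1/4}\le\|\mathbf F_T[S']\|\le\|A_T[S']\|+11\gamma_T\le\sqrt{|S'|}\,\tau_T+11\gamma_T.$$
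Since $r_T\le3L^3$, we have $\tau_T\le\mu^T/L^6$. Also $\gamma_T\le\mu^T\sqrt{k/L}$. Hence $|S'|=O(k/\sqrt L)$, as claimed. The bound on $\|v\|_\infty$ now gives $\|v[H]\|^2\ge1-\zeta^2-o(1)$.

Next we analyze the SDP. For feasible $X$, consider the seminorm $|B|_X=\|BX^{1/2}\|_F$. We have
$$|W[H]|_X\le\|W\|_{(p)}=o(\sqrt{\beta n}),\qquad|E[H]|_X\le\sqrt k\,\|E\|_{1\to2}\le\varepsilon\sqrt{\beta n}.$$
So $|Y[H]|_X$ is within $(\varepsilon+o(1))\sqrt{\beta n}$ of $\sqrt\beta\,\|u\|\,(v[H]^\top Xv[H])^{1/2}$.

Compare the maximizer $X$ with the feasible point $v[H]v[H]^\top$. We obtain
$$v[H]^\top Xv[H]\ge(1-\zeta^2-3\varepsilon-o(1))^2\ge0.999.$$
The second eigenvalue of $X$ is therefore at most $0.001$, and $\langle\hat v,v[H]\rangle^2\ge0.998$. In particular $\|\hat v[H^c]\|^2\le0.002$. Together with $\|v[H^c]\|\le0.011$, this gives $\langle\hat v,v\rangle^2\ge0.99$. ∎

In the remaining cases we use the following result on the basic SDP.

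**Fact 5.7 ([dKNS20, Theorem 1.4]).** There are absolute constants $C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, the basic SDP solves Problem 1.1 in polynomial time with probability $0.99$ whenever
$$\beta\ge C\min\big\{k\sqrt{(\log d)/n},\ \ d/n+\sqrt{d/n}\big\}.$$

*Proof of Theorem 1.2.* By (1.1), $\beta^2n\ge d^{1+c}$. If $\beta n\ge2Cd$, use Fact 5.7. Otherwise $d^c\le n=(\beta n)^2/(\beta^2n)\le d$. So w.h.p. $u$ satisfies the hypotheses of Theorem 5.1. Condition on $(u,\omega)$ and apply that theorem. ∎

*Proof of Corollary 1.3.* Fact 5.7 covers the cases $k<\sqrt d$ and $\beta n\ge2Cd$. Theorem 1.2, with $c/2$ in place of $c$, covers $n\ge n':=\lceil d^{1+c}/k\rceil$.

Otherwise, append $n'-n$ standard Gaussian rows to $Y$ and multiply on the left by a uniformly random rotation. The result has $n'$ rows and strength $\beta'=\beta n/n'$. Its noise is standard Gaussian and independent of the rotated signal and perturbation. Column norms are preserved, and after the rotation the two entrywise bounds of Theorem 5.1 hold w.h.p.

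Finally, $\beta'n'=\beta n$ and $\beta'^2n'=(\beta n)^2/n'\ge d^{1+c}/2$. So (1.1) holds for $(n',\beta')$ with $c/2$ in place of $c$, and Theorem 5.1 applies. ∎

## 6 Lower Bounds for Distinguishing

Throughout, $k\ge\sqrt d$, $\beta\ge1$ and $\delta=k/d$. The vector $s\in\{0,\pm1\}^d$ has independent symmetric entries, each nonzero with probability $\delta$. As in [dKNS20], the planted term $\sqrt{\beta/k}\,us^\top$ is w.h.p. a flat spike of sparsity $(1+o(1))k$ and strength $(1+o(1))\beta$.

### 6.1 Three matching moments

**Lemma 6.1.** Let $a\in\mathbb R^n$ be a random vector, independent of $(s,W)$, with $\delta\|a\|^2\le1$. Let $\mathcal P$ be the law of $as^\top+(\mathrm{Id}-\delta aa^\top)^{1/2}W$. Suppose that an independent copy $a'$ satisfies $\mathbb E\langle a,a'\rangle^j\le(j\sigma^2)^{j/2}$ for all even $j$. If $d\delta^2D^2\sigma^4=o(1)$, then $\chi^2_{\le D}(\mathcal P\,\|\,N(0,1)^{n\times d})=o(1)$.

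*Proof.* Given $a$, the columns are i.i.d., and a column $x$ satisfies
$$\mathbb E\,e^{\langle y,x\rangle-\|y\|^2/2}=f(\langle y,a\rangle),\qquad f(z)=e^{-\delta z^2/2}\big(1+\delta(\cosh z-1)\big)=\sum_jf_jz^j.$$
Hence $\mathbb E\,\mathrm{He}_\alpha(x)=j!\,f_j\,a^\alpha$ for $|\alpha|=j$. Put $b_j=j!f_j^2$. By the multinomial theorem,
$$1+\chi^2_{\le D}=\sum_{j_1+\dots+j_d\le D}b_{j_1}\cdots b_{j_d}\ \mathbb E\langle a,a'\rangle^{j_1+\dots+j_d}\le\Big(\sum_jb_j(D\sigma^2)^{j/2}\Big)^d.$$
We have $b_0=1$, and $b_j=0$ if $j$ is odd or $j=2$. Every nonconstant term of $f$ contains a factor $\delta$. Comparing coefficients with $e^{z^2}$ gives $|f_{2l}|\le\delta/l!$, so $b_{2l}\le\delta^24^l$.

Since $d\delta^2\ge1$, we have $D\sigma^2=o(1)$. Therefore $1+\chi^2_{\le D}\le\exp(32\,d\delta^2D^2\sigma^4)$. ∎

### 6.2 Sample-wise perturbations

Let $q=\lceil\min\{n,d/k\}/\log^3d\rceil$. Independently draw Gaussian matrices $Z\in\mathbb R^{n\times q}$ and $\Gamma\in\mathbb R^{q\times d}$, and a uniform unit vector $\xi\in\mathbb R^q$. Define
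$$\mathcal Q:\quad Y=\sqrt{\beta/d}\,Z\Gamma+W,$$
$$\mathcal P:\quad Y=\sqrt{\beta/k}\,us^\top+W+E,\qquad u=Z\xi,\qquad E=\sqrt{\beta/d}\,Z(\mathrm{Id}-\xi\xi^\top)\Gamma.$$
Given $(s,\xi,\Gamma)$, the rows under $\mathcal P$ are i.i.d., and $E$ is independent of $(u,W)$. The following is the formal version of Theorem 1.4.

**Theorem 6.2.** Let $k\le d^{3/4}$ and $n\le d^{-c}\min\{d^{3/4}/\beta,\ k\sqrt d/\beta^2\}$. Then w.h.p. $\|E\|_\infty=o(\sqrt{\beta/k})$. Moreover, w.h.p. over $Z$, the conditional laws given $Z$ satisfy $\chi^2_{\le D}(\mathcal P_Z\,\|\,\mathcal Q_Z)=o(1)$ for $D=d^{c/2}$.

So the bound holds even for polynomials whose coefficients depend on $Z$.

*Proof.* W.h.p. the columns of $\Gamma$ have squared norm $O(q\log d)$. Then $\|E\|_\infty\lesssim\sqrt{\beta q/d}\,\log d=o(\sqrt{\beta/k})$ w.h.p.

W.h.p. $\|Z\|^2\le n\log d$. Fix such a $Z$ and let $\Sigma=\mathrm{Id}+(\beta/d)ZZ^\top$. The map $Y\mapsto\Sigma^{-1/2}Y$ preserves degrees. It sends $\mathcal Q_Z$ to the standard Gaussian, and $\mathcal P_Z$ to the law in Lemma 6.1 with $a=\sqrt{\beta/k}\,\Sigma^{-1/2}Z\xi$. The definition of $\Sigma$ ensures $\delta\|a\|^2\le1$.

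For even $j$ and fixed $y$, we have $\mathbb E\langle\xi,y\rangle^j\le(j/q)^{j/2}\|y\|^j$. So we can take $\sigma^2=(\beta n\log d/k)^2/q$. Then
$$d\delta^2\sigma^4\le\tilde O\Big(\frac{(\beta n)^4}{d^3}+\frac{\beta^4n^2}{dk^2}\Big)\le\tilde O(d^{-2c}),$$
and Lemma 6.1 applies. ∎

### 6.3 Certificates and coordinating adversaries

The next bound is essentially known [dKNS20, MW21, DHPT25]. We include it so that the separation in Table 1 is self-contained.

**Proposition 6.3.** Let $n\le d^{-c}\min\{d/\beta,\ k\sqrt d/\beta^2\}$. Let $u$ be standard Gaussian, conditioned on $\|u\|^2\le n\log d$. There is a function $E=E(u,W)$, with $\|E\|_\infty=o(\sqrt{\beta/k})$ w.h.p., such that polynomials of degree $d^{c/2}$ cannot distinguish $\sqrt{\beta/k}\,us^\top+W+E$ from a standard Gaussian matrix.

*Proof.* Put $a=\sqrt{\beta/k}\,u$, so that $\delta\|a\|^2=o(1)$. Let $E=\big((\mathrm{Id}-\delta aa^\top)^{1/2}-\mathrm{Id}\big)W$. This equals $-t\,uu^\top W$ for some $0\le t\le\beta/d$. So w.h.p. $\|E\|_\infty\le\tilde O(\beta\sqrt n/d)=o(\sqrt{\beta/k})$.

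Lemma 6.1 applies with $\sigma^2=(\beta n\log d/k)^2/n$, because $d\delta^2\sigma^4=\tilde O(\beta^4n^2/(dk^2))\le\tilde O(d^{-2c})$. ∎

**Remark 6.4 (From recovery and certification to distinguishing).** Suppose $n\to\infty$ and $\beta n\ge(n+k)\log^2d$. Under both null distributions, $\|Y\|_{(2k)}^2=o(\beta n)$ w.h.p. For $\mathcal Q$ this uses $\|\Sigma\|\le2$.

Under both planted distributions, let $x$ consist of the $2k$ largest coordinates of a successful estimate. Then $x$ is within $0.22$ of $\pm s/\|s\|$, so w.h.p. $\|Yx\|^2\ge\beta n/4$. A recovery algorithm, run for each possible value of $\|s\|^2$, therefore yields a distinguisher. Clipping the entries of $E$ to the allowed size changes the planted laws by only $o(1)$ in total variation.

In the setting of Proposition 6.3, an algorithm that certifies $\|W\|_{(2k)}^2<\beta n/4$ also yields a distinguisher.
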